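# Ratios Below Two for Stochastic Matching with Small Probabilities or Large Patience

Claude

*Autonomous unpublished manuscript*

**Abstract** In stochastic matching, edges must be probed to learn whether they exist, every edge found must be kept, and each vertex tolerates only a given number of probes, its patience. Baveja et al. (Algorithmica 80:3225–3252, 2018) gave a 3.224-approximation for weighted general graphs. The best published ratio is now about 2.53, for patience at least two. We obtain ratios well below two on weighted general graphs in three regimes. If all edge probabilities are below a sufficiently small absolute constant, we obtain 1.645 for arbitrary patience values. If, in addition, all patience values exceed a sufficiently large absolute constant, we obtain a ratio below $e/(e-1)\approx1.582$. For arbitrary probabilities and sufficiently large patience values, we obtain 1.762. The thresholds are extreme, so these results are asymptotic in nature. They give no new bound for an instance that contains both a large probability and a small patience value.

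**Keywords** Stochastic matching · Linear programming · Approximation algorithms · Dependent rounding

## 1 Introduction

In many allocation problems, the only way to learn whether a pairing works is to try it. Trials are limited, and a successful one is binding. Chen et al. [10] introduced stochastic matching as a model of this situation, with kidney exchange and online dating in mind. An optimal strategy is given by an exponentially large dynamic program, so research has concentrated on efficient strategies with provable guarantees.

We write $OPT$ for the largest expected weight of any adaptive strategy, with no limit on its running time. A $\rho$-approximation is a polynomial-time strategy with expected weight at least $OPT/\rho$. The expectation covers both the input and the strategy's own coins.

## 2 Related Work and Main Contributions

The input is a simple graph $G=(V,E)$. Each edge $e$ has a weight $w_e\ge0$ and exists independently with probability $p_e$. Each vertex $v$ has an integer patience $t_v\ge1$. An edge may be probed once, and only if both endpoints are unmatched and each has taken part in fewer probes than its patience. A probed edge that exists joins the matching. Let $p_{\max}=\max_ep_e$ and $t_{\min}=\min_vt_v$.

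Greedy is a 2-approximation for unit weights [1]. For weighted general graphs, the ratio went from 4 [3] to 3.709 [2], and then to 3.224, the main theorem of Baveja et al. [4]. Brubach et al. [7] and Pollner et al. [20] later secured $0.382\cdot OPT$ and $0.395\cdot OPT$. As noted in [12], those two analyses need $t_{\min}\ge2$.

More is known in special cases. On bipartite graphs, Derakhshan et al. [12] obtain $0.58\cdot OPT$, and a fraction $1-1/e$ is attainable when only one side has limited patience [6, 12]. On general graphs without patience constraints, a fraction slightly above $8/15$ is known, even against the omniscient optimum [13, 19]. Ma et al. [18] study vanishing probabilities without patience constraints. They obtain $1/2$ of the natural LP when edges arrive in random order.

Our main result keeps weights and patience values arbitrary.

**Theorem 1** *There is a polynomial-time algorithm for weighted stochastic matching on general graphs with expected weight at least $\big(0.608-O(p_{\max}^{1/4})\big)OPT$. In particular, it is a 1.645-approximation when $p_{\max}$ is at most a suitable positive absolute constant.*

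**Theorem 2** *There is a polynomial-time algorithm for weighted stochastic matching on general graphs with expected weight at least $\big(0.6325-O(p_{\max}^{1/4}+t_{\min}^{-1/3})\big)OPT$. This exceeds $(1-1/e)OPT$ when $p_{\max}$ is small enough and $t_{\min}$ is large enough.*

**Theorem 3** *For arbitrary probabilities, there is a polynomial-time algorithm for weighted stochastic matching on general graphs with expected weight at least $\big(\frac{1+e^{-2}}2-3t_{\min}^{-1/3}\big)OPT$. In particular, it is a 1.762-approximation when $t_{\min}$ is large enough.*

All three limiting constants exceed $0.544$, which no algorithm can beat relative to the natural LP used in [4, 7, 20]. That barrier already holds with vanishing probabilities and unlimited patience, on $K_{n,n}$ with $p_e=1/n$ [16].

We do fall short of an improvement on every instance. Theorems 1 and 2 need all probabilities to be small, and Theorems 2 and 3 need all patience values to be large. Our proofs give 130 for the hidden constants, which we have not tried to reduce.

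The main idea is to decide in advance when each edge should be tried. Suppose both endpoints of an edge are still unmatched with probability about $q$. To give the edge its share, we must scale its chance of being tried by $1/q^2$, and that chance cannot exceed one. However, an unmatched vertex spends patience only on neighbors that are also unmatched, so its patience use grows only by $1/q$. We balance these two costs, using the fact that a vertex cannot have much of its matching probability on edges that are probed almost surely.

Several tools are borrowed.

- Configuration LPs for probing, and the simulation of probes, come from [6, 8, 12, 14].
- The subset inequalities behind Lemma 2(b) come from [11, 14].
- Our scan adapts the history-dependent normalization of Blikstad et al. [5] to probing with patience.
- Lemma 3 is a variant of swap rounding [9].
- Exponential attenuation, used in Sect. 6, appears in [17, 20].

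**Notation** We let $\partial(v)$ be the set of edges at $v$, and write $z(S)=\sum_{e\in S}z_e$. Algorithms are described in real arithmetic. Polynomial precision changes their guarantees negligibly.

## 3 Preliminaries

Discard the edges with $p_e=0$. A *script* at $v$ is a sequence $\sigma=(e_1,\dots,e_j)$ of distinct edges of $\partial(v)$ with $0\le j\le t_v$. If we probe it in order until the first success, we reach $e_i$ with probability
$$r^\sigma_{e_i}=\prod_{h<i}(1-p_{e_h}).$$
Set $r^\sigma_e=0$ for $e\notin\sigma$, and let $P_v$ be the convex hull of the vectors $r^\sigma$.

Call an edge set *feasible* if it has at most $t_v$ edges at every $v$. Let $B$ be the convex hull of the incidence vectors of feasible sets. Our relaxation is
$$\max\sum_{e}w_ep_ey_e\quad\text{subject to}\quad y\in B,\qquad y|_{\partial(v)}\in P_v\quad\forall v\in V.\tag{1}$$

**Lemma 1** *The value of (1) is at least $OPT$. In polynomial time one can find an optimal $y$, together with convex decompositions of $y$ in $B$ and of $y|_{\partial(v)}$ in every $P_v$.*

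The proof is in the Appendix. Fix such a $y$, put $x_e=p_ey_e$, and ignore edges with $y_e=0$. A strategy that probes every $e$ with probability at least $\alpha y_e$ has expected weight at least $\alpha\cdot OPT$. Define
$$g(c)=1-c+c\ln c.$$

**Lemma 2** *For every vertex $v$:*

(a) *$y(\partial(v))\le t_v$ and $x(\partial(v))\le1$.*

(b) *If $p_{\max}\le\varepsilon<1$ and $0<c<1$, then $\sum_{e\in\partial(v)}(x_e-cp_e)^+\le g((1-\varepsilon)c)$.*

(c) *Suppose $p_{\max}\le\varepsilon<1$. List $\partial(v)$ as $e_1,\dots,e_n$ by nondecreasing probability, and let $m_i=x_{e_1}+\dots+x_{e_i}$. Then*
$$\sum_{i=1}^n\frac{y_{e_i}}{1-m_{i-1}}\le\frac{t_v}{1-\varepsilon}.$$

*Proof* Part (a) holds for each script, and hence on $P_v$. For a script $\sigma$ and $S\subseteq\partial(v)$,
$$\sum_{e\in S}p_er^\sigma_e\le1-\prod_{e\in S\cap\sigma}(1-p_e),\tag{2}$$
because the left side is the probability that the first existing edge of $\sigma$ lies in $S$. We also use $-\ln(1-p)\le p/(1-\varepsilon)$ for $p\le\varepsilon$.

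For (b), let $S=\{e\in\partial(v):x_e>cp_e\}$ and $D=p(S)/(1-\varepsilon)$. By (2), the sum is at most $1-e^{-D}-(1-\varepsilon)cD$. The maximum of this expression over $D$ is $g((1-\varepsilon)c)$.

For (c), note that $m_n<1$ by (2), and put $L_i=-\ln(1-m_i)$. Since $x_{e_i}/(1-m_{i-1})\le L_i-L_{i-1}$, summation by parts bounds our sum by
$$\sum_{i=1}^n\Big(\frac1{p_{e_i}}-\frac1{p_{e_{i+1}}}\Big)L_i,$$
where $1/p_{e_{n+1}}$ means zero. The coefficients are nonnegative, so this is a convex function of $y$. It therefore suffices to bound it at $y=r^\sigma$. There (2) gives $L_i\le\sum_{j\le i,\,e_j\in\sigma}p_{e_j}/(1-\varepsilon)$, so the function is at most $|\sigma|/(1-\varepsilon)$. □

## 4 Stochastic Matching with Small Probabilities

Fix $0<\eta\le1/200$, put $\varepsilon=\eta^4$, and assume $p_{\max}\le\varepsilon$. Call $v$ *patient* if $t_v\ge\eta^{-3}$, and *impatient* otherwise.

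**Definition 1** A *plan of level $\alpha\le1$* consists of a probability measure $\mu_e$ on $[0,2]$ for each edge and a nonincreasing function $q_v:[0,2]\to[1/3,1]$ for each vertex, satisfying the following conditions.

- **(P1)** $\alpha\sum_{e\in\partial(v)}x_e\,\mu_e([0,s])\le1-q_v(s)$ for all $v$ and $s$.
- **(P2)** $\alpha y_e\int\frac{d\mu_e}{q_uq_v}\le1$ for all $e=uv$.
- **(P3)** $\alpha\sum_{e\in\partial(v)}y_e\int\frac{d\mu_e}{q_v}\le(1+\eta)t_v$ for all $v$.
- **(P4)** $\alpha\int\frac{d\mu_e}{q_u}\le1$ for all $e=uv$ with $v$ impatient.

Here $\mu_e$ says when $e$ should be probed, and $q_v(s)$ is the intended lower bound on the probability that $v$ is unmatched at time $s$.

**Proposition 1** *Given a plan of level $\alpha$, Algorithm 1 below probes every edge $e$ with probability at least $(1-150\eta)\alpha y_e$.*

### 4.1 The Algorithm

An impatient vertex is unlikely to be matched at all. We therefore reset $q_v\equiv1$ for such vertices, and use (P1) and (P3) only at patient ones. For $e=uv$, define the measure
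$$\nu_e(ds)=\frac{\alpha y_e}{q_u(s)q_v(s)}\,\mu_e(ds).$$
Its total mass is at most 1 by (P2). Let $E_I$ be the set of edges with an impatient endpoint. For $e\in E_I$, the mass is at most $y_e$ by (P4).

We reserve the probes of impatient vertices in advance, using the next lemma. It is proved in the Appendix.

**Lemma 3** *One can sample in polynomial time a set $F\subseteq E_I$ with the following properties.*

(a) *$\Pr[e\in F]=y_e$ for $e\in E_I$, and $F$ has at most $t_v$ edges at each impatient $v$.*

(b) *Let $u$ be patient, $e\in\partial(u)$ and $\gamma\le1$. Give the edges $f\ne e$ of $\partial(u)\cap E_I$ coefficients $c_f\in[0,\gamma]$ with $\sum_fc_fy_f\le2$. Then*
$$\Pr\Big[\sum_{f\in F}c_f>\sum_fc_fy_f+\eta\Big]\le\frac{9\gamma}{\eta^2}.$$
*If $e\in E_I$, the same bound holds conditionally on $e\in F$.*

The algorithm puts some edges on a list and gives each listed edge $f=uz$ a time $s_f$. For such an edge, let $\xi_f=p_fq_u(s_f)q_z(s_f)$. A patient vertex $u$ is *overloaded* unless both of the following hold:
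$$\sum_{\substack{f\in\partial(u)\text{ listed}\\ s_f\le s}}\xi_f\le1-q_u(s)+4\eta\quad\text{for all }s,\tag{3}$$
$$\sum_{f=uz\text{ listed}}q_z(s_f)\le(1+4\eta)t_u.\tag{4}$$
It suffices to check (3) at the listed times. Put $\theta=1-15\eta$.

**Algorithm 1**

1. Sample $F$ by Lemma 3.
2. Independently list each $e\notin E_I$ at a time in $ds$ with probability $\nu_e(ds)$, and each $e\in F$ with probability $\nu_e(ds)/y_e$. No edge is listed twice.
3. Delete all listed edges at overloaded vertices. Set $b_v=1$ for every $v$.
4. Scan the remaining edges by increasing time. Call $f=uz$ *eligible* if, for both $v\in\{u,z\}$, the vertex $v$ is unmatched, has patience left, and satisfies $b_v\ge\theta q_v(s_f)$. Skip $f$ if it is not eligible.
5. If $f$ is eligible, probe it with probability
$$\pi_f=\frac{\theta^2q_u(s_f)q_z(s_f)}{b_ub_z}\le1.$$
Then multiply $b_u$ and $b_z$ by $1-p_f\pi_f$, whether or not the probe was made.

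After Step 2, every edge $e$ is listed at a time in $ds$ with probability $\nu_e(ds)$.

### 4.2 Analysis of Algorithm 1

**Lemma 4** *Let $u$ be patient and $e\in\partial(u)$. Given that $e$ is listed at a specified time, $u$ is overloaded with probability at most $25\eta$.*

*Proof* Consider a statistic $H=\sum_{f\in\partial(u)\text{ listed}}h_f(s_f)$ with $0\le h_f\le\gamma\le\eta$ and $\mathbb E H\le2$. We claim that, under the stated conditioning,
$$H\le\mathbb EH+3\eta\quad\text{except with probability }12\gamma/\eta^2,\tag{5}$$
where $\mathbb EH$ is the unconditional mean.

Apply Lemma 3(b) with $c_f=\int h_f\,d\nu_f/y_f\le\gamma$. The conditioning affects $F$ only if $e\in E_I$, and then only through the event $e\in F$. So, except with probability $9\gamma/\eta^2$, the terms with $f\ne e$ have total mean at most $\mathbb EH+\eta\le3$ given $F$. Given such an $F$, these terms are independent and have total variance at most $3\gamma$. By Chebyshev's inequality, they exceed their mean by $\eta$ with probability at most $3\gamma/\eta^2$. The term of $e$ adds at most $\eta$. This proves (5).

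For $j=1,\dots,\lceil1/\eta\rceil$, let $J_j=\{s:1-q_u(s)\le j\eta\}$, which is an initial interval of $[0,2]$. Let $H$ be the sum of $\xi_f$ over listed $f\in\partial(u)$ with $s_f\in J_j$. Then we may take $\gamma=\eta^4$, and (P1) gives
$$\mathbb EH=\alpha\sum_{f\in\partial(u)}x_f\mu_f(J_j)\le\min\{1,j\eta\}.$$
Every $s$ lies in some $J_j$ with $j\eta\le1-q_u(s)+\eta$. Hence (3) fails with probability at most $\lceil1/\eta\rceil\cdot12\eta^2\le13\eta$.

Finally, take $h_{uz}(s)=q_z(s)/t_u$. Then $\gamma=\eta^3$ works, and $\mathbb EH\le1+\eta$ by (P3). So (4) fails with probability at most $12\eta$. □

**Lemma 5** *Fix the list that remains after Step 3. Each edge $f=uv$ on it is probed with probability at least $(1-100\eta)q_u(s_f)q_v(s_f)$.*

*Proof* The list satisfies (3) and (4) at patient vertices. An impatient vertex has no more listed edges than its patience, so its patience never causes an edge to be skipped. It also satisfies (3), since its total load is at most $\eta^{-3}\varepsilon=\eta$.

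Let $Z_z=1/b_z$ while $z$ is unmatched, and $Z_z=0$ afterwards. Eligibility ensures that $b_z\ge\theta(1-\varepsilon)/3>1/4$ throughout, so $0\le Z_z\le4$. An eligible edge $h$ is matched with conditional probability $p_h\pi_h$, so Step 5 makes each $Z_z$ a martingale with mean 1.

For $z\ne z'$, only the step that scans $zz'$ can change both $Z_z$ and $Z_{z'}$. At every other step, their product keeps its conditional expectation. At that one step, the expectation grows by a factor of at most $1/(1-\varepsilon)$. Thus $Z_z$ and $Z_{z'}$ have covariance at most $2\varepsilon$. By the martingale property, this remains true if they are evaluated at different steps.

Write $Z_z^h$ for the value just before $h$ is scanned. Let $a_h\ge0$ be coefficients on the listed edges $h=uz$ at $u$. These edges have distinct other endpoints, so $S=\sum_{h=uz}a_hZ_z^h$ satisfies
$$\mathbb ES=\sum a_h,\qquad\operatorname{Var}S\le3\sum a_h^2+2\varepsilon\Big(\sum a_h\Big)^2.\tag{6}$$

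We first bound the probability that $b_u$ is too small at $f$. An eligible edge $h=uz$ decreases $b_u$ by $b_up_h\pi_h=\theta^2\xi_hZ_z^h$. So, just before $f$,
$$1-b_u\le\sum_{h=uz\text{ before }f}\xi_hZ_z^h.$$
By (3) and (6), the right side has mean at most $1-q_u(s_f)+4\eta\le1$ and variance at most $5\varepsilon$. If $b_u<\theta q_u(s_f)$, it exceeds $1-q_u(s_f)+5\eta$. This has probability at most $5\varepsilon/\eta^2\le\eta$.

Next we bound the probability that a patient $u$ runs out of patience. Let $N$ count the probes at $u$, and let $\Lambda$ be the sum of $\pi_h$ over eligible edges at $u$. Then
$$\Lambda\le\Lambda':=\sum_{h=uz}\theta q_z(s_h)Z_z^h.$$
By (4) and (6), $\mathbb E\Lambda'\le(1-11\eta)t_u$ and $\operatorname{Var}\Lambda'\le3t_u+2\varepsilon t_u^2$. Also, $N-\Lambda$ is the final value of a martingale with mean zero and variance at most $\mathbb E\Lambda\le t_u$. Therefore
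$$\Pr[N\ge t_u]\le\frac{3t_u+2\varepsilon t_u^2}{(5\eta t_u)^2}+\frac{t_u}{(6\eta t_u)^2}\le\eta.$$

The same bounds hold for $v$. Let $A$ be the event that, at $f$, both endpoints have patience left and large enough $b$-values. Then $\Pr[A]\ge1-4\eta$. Since $uv$ has not yet been scanned, $\mathbb E[Z_u^fZ_v^f]=1$. Hence
$$\Pr[f\text{ is probed}]=\theta^2q_u(s_f)q_v(s_f)\,\mathbb E[Z_u^fZ_v^f\mathbf 1_A]\ge\theta^2(1-64\eta)\,q_u(s_f)q_v(s_f),$$
and $\theta^2(1-64\eta)\ge1-100\eta$. □

*Proof of Proposition 1* By Lemmas 4 and 5, the edge $e=uv$ is probed with probability at least
$$(1-50\eta)(1-100\eta)\int q_uq_v\,d\nu_e\ge(1-150\eta)\alpha y_e.\qquad\square$$

### 4.3 A Plan for Arbitrary Patience

**Lemma 6** *There is an explicit plan of level $\alpha=0.608$.*

*Proof* Put $c=0.575$ and $\beta=0.892$. Every vertex uses the same function $q$, which is linear on $[0,1]$ and on $[1,2]$, with
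$$q(0)=1,\qquad q(1)=\beta,\qquad q(2)=1-\alpha.$$
Let
$$\varphi_e=\frac{(1-c/y_e)^+}{\alpha}\in[0,1].$$
The measure $\mu_e$ spreads mass $\varphi_e$ uniformly over $[0,1]$ and the rest uniformly over $[1,2]$. Thus only edges with $y_e>c$ use the first phase.

Since $g(c)<0.1069$ and $\varepsilon<10^{-9}$, Lemma 2(b) gives
$$a_v:=\alpha\sum_{e\in\partial(v)}x_e\varphi_e=\sum_{e\in\partial(v)}(x_e-cp_e)^+\le0.108=1-\beta.$$
This proves (P1) on $[0,1]$. At time $1+s$, the left side of (P1) is at most
$$(1-s)a_v+s\alpha\le1-q(1+s).$$

The integrals of $q^{-2}$ over the two phases are $1/\beta$ and $1/(\beta(1-\alpha))$. So the left side of (P2) equals
$$\frac{\alpha y_e(1-\alpha\varphi_e)}{\beta(1-\alpha)}=\frac{\alpha\min\{y_e,c\}}{\beta(1-\alpha)}\le\frac{0.3496}{0.349664}<1.$$

Finally, $q$ is decreasing, so for every edge
$$\alpha\int\frac{d\mu_e}{q}\le\alpha\int_1^2\frac{ds}{q(s)}=2\alpha\ln\frac{0.892}{0.392}<1.216\cdot0.8223<1.$$
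This is (P4). Together with Lemma 2(a), it also gives (P3). □

*Proof of Theorem 1* Take $\eta=p_{\max}^{1/4}$. If $\eta\le1/200$, Lemma 6 and Proposition 1 give expected weight at least $(0.608-130\eta)OPT$. For larger $\eta$, this bound is trivial. □

## 5 Small Probabilities and Large Patience

If every vertex is patient, (P4) is vacuous. We can then order the second phase by increasing probability. By Lemma 2(c), this one order economizes on patience at all vertices simultaneously.

**Lemma 7** *In the setting of Sect. 4, if every vertex is patient, there is an explicit plan of level $\alpha=0.6325$.*

*Proof* Put
$$c=\frac{(1-\alpha)^2}{\alpha}=0.213527\ldots,\qquad\varphi_e=\frac{(1-c/y_e)^+}{1-c}\in[0,1].$$
Sort all edges by nondecreasing probability, and give the $i$th edge the time $\tau_e=1+i/|E|$. The measure $\mu_e$ spreads mass $\varphi_e$ uniformly over $[0,1]$ and puts the rest at $\tau_e$. With $m_v(s)=\sum_{e\in\partial(v),\,\tau_e\le s}x_e$, define
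$$q_v(s)=\begin{cases}1-(1-\alpha)s,&s\le1,\\[2pt] \max\{1-\alpha,\ \alpha(1-m_v(s))\},&s>1.\end{cases}$$

We have $g(c)<0.4568$, and so
$$\alpha g(c)<0.28893<0.28902<(1-\alpha)(1-c).$$
Since $\varepsilon<10^{-9}$, Lemma 2(b) gives $\alpha\sum_{e\in\partial(v)}x_e\varphi_e\le1-\alpha$. This proves (P1) for $s\le1$. For $s>1$, the left side of (P1) is at most both $\alpha$ and $1-\alpha+\alpha m_v(s)$, as required.

The left side of (P2) is at most
$$\alpha y_e\Big(\frac{\varphi_e}{\alpha}+\frac{1-\varphi_e}{(1-\alpha)^2}\Big)=\frac{\min\{y_e,c\}}{c}\le1.$$

For (P3), use the notation of Lemma 2(c), with the order induced on $\partial(v)$. We have
$$\alpha(1-m_{i-1})\le q_v(\tau_{e_i})+\varepsilon\le(1+3\varepsilon)\,q_v(\tau_{e_i}),$$
and $q_v\ge\alpha$ on $[0,1]$. Therefore
$$\alpha\int\frac{d\mu_{e_i}}{q_v}\le\frac{1+3\varepsilon}{1-m_{i-1}}.$$
By Lemma 2(c), the left side of (P3) is at most $\frac{1+3\varepsilon}{1-\varepsilon}t_v\le(1+\eta)t_v$. □

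*Proof of Theorem 2* Take $\eta=\max\{p_{\max}^{1/4},t_{\min}^{-1/3}\}$, so that every vertex is patient. If $\eta\le1/200$, Lemma 7 and Proposition 1 give expected weight at least $(0.6325-130\eta)OPT$. Otherwise this bound is trivial. □

## 6 Stochastic Matching with Large or Relaxed Patience

With large probabilities, the loads in Sect. 4 need not concentrate. We use a different algorithm, in which each vertex takes one turn and probes only toward vertices whose turn is still to come. Put $\eta=t_{\min}^{-1/3}$.

**Algorithm 2**

1. Each vertex $z$ independently draws a uniform time $s_z\in[0,1]$, and a script $\sigma_z$ from the decomposition of $y|_{\partial(z)}$.
2. Each vertex $z$ independently *marks* each $f\in\partial(z)$ with probability $(1-\eta)\exp(-2x_fs_z)$.
3. At time $s_z$, vertex $z$ walks through $\sigma_z$, even if it is already matched. At $f=zv$, it probes $f$ if it has marked $f$, $s_v>s_z$, and both endpoints are unmatched and have patience left. Otherwise it tosses a private coin with success probability $p_f$.
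4. The walk stops at its first success, whether real or simulated.

Only the earlier endpoint of an edge can probe it, so no edge is probed twice. For the analysis, give each endpoint of $f$ its own independent Bernoulli$(p_f)$ bit. Let that bit supply the endpoint's outcome at $f$, and identify the true state of $f$ with the earlier endpoint's bit. This preserves the law of the execution and makes the walks independent.

Say that $z$ *requests* $f$ if its walk reaches $f$ and it has marked $f$. Given $s_z$, this happens with probability $(1-\eta)y_f\exp(-2x_fs_z)$.

**Lemma 8** *Let $e=uv$ and $s\in[0,1]$. With probability at least $\exp(-2s(1-x_e))$, no vertex outside $\{u,v\}$ makes a successful request to $u$ or $v$ before time $s$.*

*Proof* Fix $z\notin\{u,v\}$. Put $a=x_{zu}$ and $b=x_{zv}$, with value zero for a missing edge. The probability that $z$ makes no such request is at least
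$$1-\int_0^s\big(ae^{-2ar}+be^{-2br}\big)\,dr=\frac{e^{-2as}+e^{-2bs}}2\ge e^{-(a+b)s}.$$
Multiply over $z$ and apply Lemma 2(a). □

*Proof of Theorem 3* Fix $e=uv$. Condition on $s_u=s<s_v$, on the script and outcome bits of $u$, and on $u$ requesting $e$. The event of Lemma 8 is independent of this conditioning. When it occurs, both endpoints are unmatched at the moment $u$ reaches $e$.

An earlier probe at $u$ comes from one of two kinds of neighbor $z\ne v$:

- one that requested $zu$ before time $s$;
- one with $s_z>s$ such that $zu$ lies in $\sigma_u$ and is marked by $u$.

The number of such neighbors is a sum of independent indicators with mean at most
$$(1-\eta)\big(s\,y(\partial(u))+(1-s)|\sigma_u|\big)\le(1-\eta)t_u.$$
By Chebyshev's inequality, it reaches $t_u$ with probability at most $1/(\eta^2t_u)\le\eta$. The same bound holds at $v$, where only the first kind of neighbor occurs.

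So $u$ probes $e$ with probability at least
$$(1-\eta)y_e\int_0^1(1-s)e^{-2x_es}\big(e^{-2s(1-x_e)}-2\eta\big)\,ds\ge(1-\eta)y_e\Big(\frac{1+e^{-2}}4-\eta\Big).$$
Adding the disjoint case $s_v<s_u$ gives at least $\big(\frac{1+e^{-2}}2-3\eta\big)y_e$. □

Raising patience values cannot decrease $OPT$, so we also obtain a bicriteria result.

**Corollary 1** *There is an absolute constant $C$ such that every instance has a 1.762-approximation if each vertex $v$ may take part in $\max\{t_v,C\}$ probes.*

For comparison, [4, Theorem 2] gives ratio 2.675 with a smaller violation, namely one extra probe per vertex.

## 7 Conclusion

When probabilities are small, weighted stochastic matching on general graphs admits ratio 1.645 whatever the patience values. When patience values are also large, the ratio falls below $e/(e-1)$.

The main question left open is whether comparable ratios hold on every instance. A typical obstacle is a vertex with patience two that should spend one probe on a valuable but unlikely edge and the other on a nearly certain one. Its number of probes does not concentrate, and its chance of being matched is not negligible, so neither of our arguments applies. It would also be useful to bring the thresholds into a practical range.

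## Appendix A: Proofs for Sects. 3 and 4

### A.1 Proof of Lemma 1

Let $y_e$ be the probability that a given strategy probes $e$. The strategy's expected weight is $\sum_ew_ep_ey_e$. Its set of probed edges is always feasible, so $y\in B$.

Fix $v$, and condition on the strategy's coins and on the states of all edges outside $\partial(v)$. Let $\sigma$ be the sequence of edges of $\partial(v)$ that it would probe if all edges of $\partial(v)$ were absent. This is a script. The real execution follows it until the first success and probes nothing at $v$ afterwards. The conditional probing probabilities at $v$ are therefore $r^\sigma$, and so $y|_{\partial(v)}\in P_v$.

We use two standard facts about rational polytopes whose vertices have polynomial bit length [15, Chap. 6]. First, polynomial-time linear optimization and separation are equivalent. Second, either one allows a given point of the polytope to be written as a convex combination of vertices in polynomial time. It thus suffices to optimize over $B$ and over each $P_v$.

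Optimization over $B$ is maximum-weight simple $b$-matching, which is solvable in polynomial time [21]. For $P_v$ we use the usual dynamic program for a star (see [6, 8]). To maximize $\sum_ec_er^\sigma_e$, first discard the edges with $c_e\le0$. Exchanging adjacent edges shows that some optimal script is sorted by nonincreasing $c_e/p_e$. In that order, the best value obtainable from edges $i,i+1,\dots$ with $k$ probes satisfies
$$W(i,k)=\max\{W(i+1,k),\ c_i+(1-p_i)W(i+1,k-1)\}.$$
The value is zero when no edges or no probes remain, and only $k\le|\partial(v)|$ is needed. □

### A.2 Proof of Lemma 3

Restrict the decomposition of $y\in B$ to $E_I$, obtaining $y|_{E_I}=\sum_j\beta_j\mathbf 1_{F_j}$. We merge these sets two at a time. Call an edge *pendant* if exactly one of its endpoints is impatient.

To merge $F_1$ and $F_2$, pair edges of $F_1\setminus F_2$ with edges of $F_2\setminus F_1$ at each impatient vertex, forming as many pairs as possible. Form no pairs at patient vertices. The pairs partition $F_1\triangle F_2$ into alternating trails, which may be closed. A pendant edge can only end a trail, so each trail has at most two pendant edges.

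Process the trails one at a time. With probability $\beta_1/(\beta_1+\beta_2)$, make $F_2$ agree with $F_1$ on the trail, and otherwise do the reverse. When the two sets coincide, replace them by one set of weight $\beta_1+\beta_2$.

At an impatient vertex, each pair contributes exactly one edge to the merged set. All unpaired edges of $F_1\triangle F_2$ at that vertex come from the same original set. So the merged degree is at most the larger of the two original degrees.

The vector $Y=\sum_j\beta_j\mathbf 1_{F_j}$ is a martingale in $[0,1]^{E_I}$. Each step changes the coordinates of one trail by $\pm\delta$, for a common $\delta$ with conditional mean zero. The process ends at the incidence vector of a set $F$. This proves (a).

For (b), all edges of $\partial(u)\cap E_I$ are pendant. Define
$$D=\sum_fc_f(Y_f-y_f),\qquad Q=D^2+2\sum_fc_f^2Y_f(1-Y_f).$$
At most two of these coordinates move in a step. The conditional expected increase of $D^2$ is therefore at most $2\sum_fc_f^2\,\mathbb E(\Delta Y_f)^2$, which equals the conditional expected decrease of the second term. So $Q$ is a nonnegative supermartingale, and initially $Q\le4\gamma$.

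Stop the process as soon as $|D|>\eta$. This happens with probability at most $4\gamma/\eta^2$, which proves the unconditional claim.

Now let $e\in E_I$. Given the past,
$$\mathbb E\,\Delta(Y_eQ)\le\mathbb E[\Delta Y_e\,\Delta Q].$$
If $Y_e$ moves, then at most one coordinate in $Q$ moves, and it moves by the same absolute amount. Before stopping, we then have
$$|\Delta Q|\le(2\gamma|D|+3\gamma^2)\,|\Delta Y_e|\le5\gamma|\Delta Y_e|.$$
The expected sum of $(\Delta Y_e)^2$ over all steps is at most $y_e$. So the stopped process satisfies
$$\mathbb E[Y_eQ]\le4\gamma y_e+5\gamma y_e=9\gamma y_e.$$
At any moment, $Y_e$ is the conditional probability that $e\in F$. Hence the probability that $e\in F$ and $|D|$ ever exceeds $\eta$ is at most $9\gamma y_e/\eta^2$. Dividing by $y_e$ completes the proof. □
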